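# Lower Bounds for Learning k-Term DNF with One Hidden Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Schapire and Sellie showed that the Bayes optimal predictor for a $k$-term DNF formula with hidden variables can be approximated, under any distribution, in time $(n/\epsilon)^{O(k)}$. We show that little improvement is possible even when only one variable is hidden. For every fixed $k\ge 3$, at a constant accuracy depending on $k$, a distribution-free statistical query algorithm making $Q$ queries of tolerance $\tau$ must have $Q/\tau^2=\Omega(n^{\lfloor (k-1)/2\rfloor})$. If learning with errors (LWE) requires exponential time, then no algorithm runs in time $(n/\epsilon)^{o(k/\log k)}$. Earlier lower bounds for $k$-term DNF have exponents only logarithmic in $k$. Both results follow from general theorems that use one hidden variable to turn a lower bound on polynomial threshold degree into a lower bound on learning. We also apply these theorems to decision lists and to mixtures of conjunctions.

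**Keywords:** computational learning theory, hidden variables, DNF, statistical queries, learning with errors

## 1. Introduction

As a compromise between PAC learning and agnostic learning, Kearns, Schapire and Sellie (1994, Section 6) studied targets that are simple functions of variables only some of which the learner can see. Their main result in this model is an algorithm for $k$-term DNF formulas with any number of hidden variables. It examines all conjunctions of $k$ visible literals, and so the exponent of its running time is linear in $k$. In this paper we ask whether that is necessary.

For formulas with no hidden variables, the lower bounds we know of are exponentially far from this exponent. The statistical query bound of Blum et al. (1994) is $n^{\Omega(\log k)}$, and comes from writing a parity of about $\log k$ bits as a DNF formula. The cryptographic bounds of Daniely and Vardi (2021) and Vardi (2026) also expand a predicate of about $\log k$ bits. With $\Theta(k)$ hidden variables it is easy to do better, since the formula can then simulate a longer noisy parity.¹

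We show that the linear exponent is already forced by a single hidden variable, even one that is rarely on. In the statistical query model, the complexity of the problem for fixed $k$ and small constant $\epsilon$ is $n^{\Theta(k)}$. If LWE is exponentially hard, then no algorithm of any kind improves the exponent by more than a factor $O(\log k)$. The same method shows that 2-decision lists, which are efficiently PAC learnable (Rivest, 1987), are not efficiently learnable with one hidden variable. This last result holds unconditionally for statistical queries, and for all algorithms if LWE in dimension $d$ cannot be solved in time $2^{O(d^{3/4}\log d)}$. All of our results concern distribution-free learning, and none restricts the form of the hypothesis.

Our starting point is the threshold degree and weight bounds of Minsky and Papert (1969) and Beigel (1994). In dual form, these give distributions of positive and negative examples that agree on every small set of coordinates (see Bogdanov, Ishai, Viola & Williamson, 2016). Such pairs are known to defeat algorithms that only measure correlations with the label (Sherstov, 2011; Gollakota, Karmalkar & Klivans, 2020). They need not defeat other algorithms, because the unlabeled instances can reveal the relevant variables. Indeed, Diakonikolas, Kane and Ren (2025) give a statistical query algorithm that beats a correlational lower bound of this kind. We use the hidden variable to create a region in which the label is pure noise, and we fill that region with instances that cancel what the others reveal.

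The closest earlier ideas come from work on Massart noise. Chen, Koehler, Moitra and Yau (2020) turn correlational lower bounds into statistical query lower bounds by tuning the noise rate at each instance. Nasser and Tiegel (2022) prove a statistical query bound for halfspaces in which the noise rate takes only two values, by making the positive and negative distributions coincide on the noisy region. Diakonikolas, Kane, Manurangsi and Ren (2022) reduce LWE to learning Massart halfspaces. Our setting leaves less freedom, since the noisy region must be described by the target formula and paid for out of its $k$ terms.

The paper is organized as follows. Section 2 defines the models. Section 3 describes our targets and the two classical constructions we need. Section 4 proves the statistical query bounds, and Section 5 gives the reduction from LWE. Section 6 treats mixtures of conjunctions, and Section 7 lists open problems.

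## 2. Definitions and models

### 2.1. One hidden variable

Fix a rational constant $0<\theta\le 1/2$. A target is a boolean function $f(h,x)$ of a hidden bit $h$ and visible variables $x\in\{0,1\}^n$. An example $(x,y)$ is produced by drawing $x$ from an arbitrary distribution, independently setting $h=1$ with probability $\theta$, and putting $y=f(h,x)$. We write $p_f(x)=\Pr[y=1\mid x]$. The *Bayes error* is $\mathbf E[\min(p_f,1-p_f)]$.

An algorithm *learns to accuracy* $\epsilon$ if, for every target in the class and every distribution, it outputs with probability at least $2/3$ a hypothesis whose prediction error is at most the Bayes error plus $\epsilon$. A time bound also applies to evaluating the hypothesis.

### 2.2. Statistical queries

A *statistical query* (Kearns, 1998) is a function $\Phi(x,y)\in[-1,1]$. It is answered by an arbitrary number within the *tolerance* $\tau\le1$ of $\mathbf E[\Phi]$.

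The upper bound of Kearns, Schapire and Sellie holds in this model. They show that $p_f$ is a probabilistic decision list with increasing probabilities over the $R\le(2n+1)^k$ conjunctions of at most $k$ literals. Such a list is learned greedily (Kearns & Schapire, 1994). Among the instances not yet covered, one discards any conjunction of probability $O(\epsilon/R)$, and otherwise takes the conjunction with the least mean label. This needs only $O(R^2)$ queries of tolerance $\Omega(\epsilon^2/R)$.

### 2.3. Learning with errors

For a dimension $d$, let $q$ be the least prime above $6d^2$. Let $\chi$ be the centered Gaussian of variance $d$, rounded to the nearest integer and conditioned to lie in $[-d,d]$. The conditioning removes mass $2^{-\Omega(d)}$, and so is immaterial to algorithms that run in time $2^{o(d)}$.

An *LWE sample* with secret $s\in\mathbb Z_q^d$ is a pair $(a,\langle a,s\rangle+e)$, with $a$ uniform in $\mathbb Z_q^d$ and $e\sim\chi$. An algorithm *solves LWE* if, for all large $d$, it distinguishes a stream of such samples (with one uniformly chosen secret) from a stream of uniform pairs with advantage at least $1/2$. The problem is due to Regev (2009), and the standard attacks take time $2^{\Theta(d)}$ for these parameters (Herold, Kirshanova & May, 2018). All algorithms in this paper are classical.

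## 3. Guarded functions and witnesses

Let $\Sigma=\{0,\ldots,\ell\}$. We identify a string $z\in\Sigma^K$ with the $K|\Sigma|$ bits that indicate the events $z_i=b$. For a boolean function $g$ of these bits, define the *guarded function*

$$g^{(r)}(h,u,z)=\begin{cases}h&\text{if }u\ne0,\\ g(z)&\text{if }u=0,\end{cases}\qquad u\in\{0,1\}^r .$$

A *placement* of $g^{(r)}$ substitutes distinct visible variables for the bits of $u$ and $z$. If $g=T_1\vee\cdots\vee T_t$ is a DNF formula, then

$$g^{(r)}=\bigvee_{j=1}^r hu_j\ \vee\ \bigvee_{i=1}^t \bar u_1\cdots\bar u_rT_i$$

has $r+t$ terms. If $g$ is a 1-decision list, then $g^{(r)}$ is a 2-decision list: first come the rules $(hu_j,1)$, then the rules $(u_j,0)$, and then those of $g$.

A distribution on pairs $(x,y)$ is generated by a given placement exactly when $\Pr[y=1\mid x]=\theta$ for $u\neq0$ and $y=g(z)$ for $u=0$. Its Bayes error is then $\theta(1-\kappa)$, where $\kappa=\Pr[u=0]$. In contrast, if $\Pr[y=1\mid x]=\theta$ for all $x$, then every hypothesis has error at least $\theta$. A learner with accuracy $\theta\kappa/2$ must therefore tell these two situations apart.

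**Definition.** A *$(t,\delta)$-witness* for $g$, where $1\le t\le K$, is a pair of distributions $A_0,A_1$ on $\Sigma^K$ such that

1. $A_0$ and $A_1$ have the same marginal on every set of fewer than $t$ coordinates, and
2. $\Pr_{z\sim A_y}[g(z)\ne y]\le\delta$ for $y=0,1$.

The next two lemmas are known results in dual form. We include proofs because we need explicit distributions.

### 3.1. A witness for DNF

This is the construction of Minsky and Papert (1969).

**LEMMA 1** *Let $\Sigma=\{0,1\}$ and $K=4t^3$. Some $t$-term DNF formula has a $(t,0)$-witness supported on strings that satisfy at most one term.*

**Proof:** Divide the coordinates into $t$ groups of size $4t^2$, and let $T_j$ assert that group $j$ is all zero. For $0\le i\le 2t-1$, let $B_i$ choose, independently in each group $j$, a uniform string of weight $(i-2j+1)^2$. Exactly one term is satisfied if $i$ is odd, and none if $i$ is even.

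For a uniform string of given weight, the expected product of $c$ distinct coordinates is a polynomial of degree $c$ in the weight. Hence the expectation under $B_i$ of a product of fewer than $t$ coordinates is a polynomial $P(i)$ of degree at most $2t-2$. It follows that $\sum_i(-1)^i\binom{2t-1}{i}P(i)=0$. Take $A_y$ to be the mixture of the $B_i$ with $i\equiv y \pmod 2$, with weights $\binom{2t-1}{i}/2^{2t-2}$. □

### 3.2. A witness for decision lists

The next lemma is a version of Beigel's (1994) bound. The interpolation nodes follow Špalek (2008), and the correction level by level follows Thaler (2016).

**LEMMA 2** *Let $K=8t^2$ and $\ell\ge1$. The 1-decision list that computes $(\max_i z_i)\bmod 2$ by testing symbols in decreasing order has a $(t,2^{-\ell})$-witness.*

**Proof:** Interpolating at the $t$ nodes $1$ and $8j^2$ ($1\le j<t$) gives coefficients $\lambda_v$ with $P(0)=\sum_v\lambda_vP(v)$ for every polynomial $P$ of degree less than $t$. Here $\lambda_1>0$, and

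$$|\lambda_{8j^2}|=\frac1{8j^2-1}\prod_{\substack{1\le i<t\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{1}{8j^2-1}\cdot\frac{2\,((t-1)!)^2}{(t-1-j)!\,(t-1+j)!}\le\frac2{7j^2}.$$

So the negative coefficients have total absolute value less than $1/2$.

Call a signed measure on $\Sigma^K$ *null* if every function of fewer than $t$ coordinates integrates to zero against it. Let $R_{j,v}\mu$ be the measure obtained from $\mu$ by overwriting a uniformly random set of $v$ coordinates with the symbol $j$. The integral of a function of fewer than $t$ coordinates against $R_{j,v}\mu$ is a polynomial in $v$ of degree less than $t$. Thus $\mu-\sum_v\lambda_vR_{j,v}\mu$ is null.

Let $\mu_0$ be the point mass at the zero string. For $1\le j\le\ell$ put

$$\mu_j=\sum_{\lambda_v<0}|\lambda_v|R_{j,v}\mu_{j-1},\qquad \nu_j=\sum_{\lambda_v>0}\lambda_vR_{j,v}\mu_{j-1}.$$

Both are nonnegative and supported on strings with maximum $j$, and $\mu_j$ has mass at most $2^{-j}$. Each $\mu_{j-1}+\mu_j-\nu_j$ is null, and hence so is their alternating sum

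$$\mu_0+\sum_{j=1}^{\ell}(-1)^j\nu_j-(-1)^\ell\mu_\ell .$$

The terms with positive sign and those with negative sign therefore have the same total mass, which is at least 1. Normalize the former to obtain $A_0$ and the latter to obtain $A_1$. Only $\mu_\ell$ lies on the wrong side. □

## 4. Statistical query lower bounds

We now extend a witness so that any $t-1$ visible variables are uniform, even given the label.

**THEOREM 1** *Suppose $g$ has a $(t,\delta)$-witness. Let $L=K|\Sigma|+t+1$, $n\ge4L^2$, $\epsilon=\theta/(4(2L)^t)$ and $4\delta\le\tau<\epsilon$. If an algorithm learns all placements of $g^{(t+1)}$ on $n$ visible variables to accuracy $\epsilon$ with $Q$ queries of tolerance $\tau$, then*

$$Q+1\ \ge\ \frac{\tau^2}{12}\left(\frac n{2L^2}\right)^t .$$

**Proof:** We first construct a distribution on the $L$ relevant bits. Let $\rho_y$ be the density of $A_y$ relative to the uniform distribution on $\{0,1\}^{K|\Sigma|}$. Any $t-1$ bits depend on at most $t-1$ symbols, so $\rho_0$ and $\rho_1$ have the same Fourier expansion in degrees less than $t$. Call this common part $\bar\rho$. The Fourier coefficients of a density have absolute value at most 1, so $|\bar\rho|\le L^{t-1}$. Put $\gamma=L^{-t}$, so that $|\gamma\bar\rho|\le1/(t+2)$.

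Let $\phi$ be the average of the $t+2$ parity characters of degree at least $t$ on $\{0,1\}^{t+1}$. Explicitly,

$$\phi(u)=(-1)^{|u|}\,\frac{t+2-2|u|}{t+2}.$$

Thus $\phi(0)=1$, and $|\phi(u)|\le t/(t+2)$ for $u\neq0$. Define

$$D_y(u,z)=1+\phi(u)\big(\gamma\bar\rho(z)-1\big)+\gamma\,\mathbf 1[u=0]\,\big(\rho_y(z)-\bar\rho(z)\big).$$

This function has three properties.

1. For $u=0$, it equals $\gamma\rho_y(z)$.
2. For $u\ne0$, it does not depend on $y$ and is at least $1-t(t+3)/(t+2)^2>0$.
3. Every character appearing in $D_y-1$ has degree at least $t$.

So $D_y$ is a probability density, under which $u=0$ has probability $\kappa=\gamma2^{-t-1}$. Note that $\epsilon=\theta\kappa/2$.

Next we hide the relevant bits, using a standard second moment argument (compare Blum et al., 1994). Fix $L$ disjoint blocks of $B=\lfloor n/L\rfloor$ visible variables. Let the placement $S$ choose one variable uniformly from each block. Under $P_S$, the label $y$ is 1 with probability $\theta$, and $x$ then has density $D_y(x_S)$. Under $P_*$, the label has the same law and $x$ is uniform and independent of it.

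Fix a query $\Phi$, and write $\Phi_y=\Phi(\cdot,y)$. For $T\subseteq\{1,\ldots,L\}$, let $S_T$ be the set of variables chosen from the blocks in $T$. Then

$$\Delta(S):=\mathbf E_{P_S}[\Phi]-\mathbf E_{P_*}[\Phi]=\mathbf E_y\sum_{|T|\ge t}\hat D_y(T)\,\hat\Phi_y(S_T).$$

Let $W_{y,T}$ be the sum of $\hat\Phi_y^2$ over the $B^{|T|}$ possible values of $S_T$. Parseval's identity gives $\sum_TW_{y,T}\le1$. By the triangle and Cauchy–Schwarz inequalities,

$$\big(\mathbf E_S[\Delta^2]\big)^{1/2}\le\mathbf E_y\sum_{|T|\ge t}\big(B^{-|T|}W_{y,T}\big)^{1/2}\le\Big(\sum_{j\ge t}(L/B)^j\Big)^{1/2}.$$

Since $L/B\le2L^2/n\le1/2$, Markov's inequality gives

$$\Pr_S\big[|\Delta(S)|>\tau/2\big]\le\frac{8}{\tau^2}\left(\frac{2L^2}{n}\right)^t. \tag{1}$$

Obtain $P'_S$ from $P_S$ by resetting the label to $g(z)$ whenever $u=0$. By property 1, this changes the value of any query by at most $2\delta\le\tau/2$. By property 2, $P'_S$ is generated by the placement $S$, and its Bayes error is $\theta-2\epsilon$.

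Now fix the learner's coins, and answer its queries with their values under $P_*$. This determines $Q$ queries and a hypothesis, none of which depend on $S$. Regard the error indicator of the hypothesis as one more query. Suppose that all $Q+1$ queries have $|\Delta(S)|\le\tau/2$. Then the answers are legal for $P'_S$, and the hypothesis has error at least $\theta-\tau>\theta-\epsilon$ under $P'_S$, so the learner fails.

Consider the oracle that returns the value under $P_*$ whenever that is legal. By (1), the learner's average success probability against it is at most $8(Q+1)\tau^{-2}(2L^2/n)^t$. This must be at least $2/3$. □

### 4.1. Application: k-term DNF and decision lists

**COROLLARY 1** *Let $k\ge3$, $n\ge4k^6$ and $\tau<\epsilon=\theta k^{-2k}$. Learning $k$-term DNF with one hidden variable to accuracy $\epsilon$, using $Q$ queries of tolerance $\tau$, requires*

$$Q+1\ge\frac{\tau^2}{12}\left(\frac{n}{2k^6}\right)^{\lfloor (k-1)/2\rfloor}.$$

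**Proof:** Apply Theorem 1 to Lemma 1 with $t=\lfloor(k-1)/2\rfloor$. The guarded formula has $2t+1\le k$ terms. Also $L=8t^3+t+1\le k^3$ and $4(2L)^t\le k^{2k}$. □

A learner that works with a larger tolerance also works with tolerance $\epsilon/2$. Hence $Q/\tau^2=\Omega(n^{\lfloor(k-1)/2\rfloor})$ for fixed $k$ and every $\tau$. The corollary also gives a bound of $n^{\Omega(k)}$ at inverse polynomial accuracy for all $k\le\log n/\log\log n$.

The hidden variable is essential to this construction. Suppose that the positive and the negative examples of an ordinary $k$-term formula were each uniform on every set of $\lfloor\log_2k\rfloor+1$ variables. Some term covers a $1/k$ fraction of the positive examples, so it has at most $\log_2k$ literals. That term would then cover some negative examples as well, which is impossible.

**COROLLARY 2** *For some $\epsilon=n^{-O(1)}$, learning 2-decision lists with one hidden variable to accuracy $\epsilon$ by statistical queries requires $\max(Q,1/\tau)=n^{\Omega(\log n/\log\log n)}$.*

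**Proof:** Use Lemma 2 with $t=\lfloor\log_2 n/\log_2\log_2 n\rfloor$ and $\ell=\lceil\log_2 n\rceil^2$. Then $L=O(\log^4n)$, so $\epsilon=n^{-O(1)}$. For large $n$ the tolerance $\tau=n^{-t/4}$ lies in $[4\cdot2^{-\ell},\epsilon)$, and Theorem 1 gives $Q\ge n^{t/2-o(t)}$. □

## 5. Lower bounds for arbitrary algorithms

We next generate examples of a guarded function from LWE samples. The difficulty is that the reduction does not know the placement. It cannot tell whether $u=0$, yet the label must be deterministic when $u=0$ and must have mean exactly $\theta$ otherwise.

We mix two procedures. The first is correct when $u=0$, but leaves an unwanted bias elsewhere. The second never produces $u=0$, and has exactly the opposite bias.

### 5.1. Cells and readings

Given $t\le d$, let $m=\lceil d/t\rceil$. Pad the secret with zeros, and the samples with uniform entries, to dimension $tm$. Write $s=(s_0,\ldots,s_{t-1})$ with blocks in $\mathbb Z_q^m$. For $i\in\mathbb Z_q$ and $c\in\mathbb Z_q^m$, put

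$$s(i)=\sum_{j=0}^{t-1}i^js_j,\qquad H_ic=(c,ic,\ldots,i^{t-1}c).$$

Then $\langle H_ic,s\rangle=\langle c,s(i)\rangle$. This is the polynomial encoding of Shamir (1979). Linear re-encodings of an LWE secret are also used, to obtain sparse equations, by Bangachev, Bresler, Tiegel and Vaikuntanathan (2025).

A *cell of type $i$* consists of a vector $c\in\mathbb Z_q^m$ and an offset $o\in\mathbb Z_q$. Its *value* is $o+\langle c,s(i)\rangle$. The reduction sees cells but not their values.

**LEMMA 3** *Suppose some cells have been generated and some new cells are to be added. Let $\alpha$ assign a coefficient in $\mathbb Z_q$ to each cell, with nonzero coefficients on new cells of at least $t$ distinct types. From one fresh sample we can efficiently generate the new cells, uniformly and independently of $\alpha$ and all earlier choices, together with a "reading" $r\in\mathbb Z_q$. Conditioned on all the cells and on $\alpha$, the reading is $\alpha\cdot(\text{values})+e$ with fresh $e\sim\chi$ if the sample is an LWE sample. It is uniform if the sample is uniform.*

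**Proof:** Let the sample be $(a,b)$, and let cell $j$ have type $i_j$. Choose the new offsets uniformly. Choose the new vectors uniformly subject to $\sum_j\alpha_jH_{i_j}c_j=a$, where the sum includes the old cells.

Since Vandermonde matrices are invertible, the left side is a surjective affine function of the new vectors. As $a$ is uniform, so are these vectors. Output $r=b+\sum_j\alpha_jo_j$. The claim follows from $\langle a,s\rangle=\sum_j\alpha_j\langle c_j,s(i_j)\rangle$. □

### 5.2. The reduction

**THEOREM 2** *Suppose we are given tables of a $(t,\delta)$-witness for $g$, where $|\Sigma|\le d+1$ and $K(t+1)\le m=\lceil d/t\rceil$. There are $n=q^{O(m)}$, $\kappa\ge q^{-2m}/9$, and a procedure running in time $q^{O(m)}$ that turns fresh samples into an example $(x,y)\in\{0,1\}^n\times\{0,1\}$. Up to a numerical error of $2^{-d}$ in total variation distance, it has the following properties.*

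1. *If the samples are uniform, then $\Pr[y=1\mid x]=\theta$.*
2. *If they are LWE samples with any fixed secret, then the law of $(x,y)$ is within total variation distance $\delta$ of a distribution generated by a placement of $g^{(t)}$ with $\Pr[u=0]=\kappa$.*

**Proof:** An example is built from $K(t+1)$ cells. For $1\le i\le K$ there is a *data cell* of type $i$, whose value we call $w_i$. For $1\le i\le K$ and $1\le j\le t$ there is a *mask cell* $(i,j)$ of type $j$, whose value we call $v_{ij}$. All densities below are relative to the uniform distribution on cells. Until the last step, we assume the samples are LWE samples.

*The visible variables.* The intervals $I_b=(2d+1)b+[-d,d]$, for $b\in\Sigma$, are disjoint modulo $q$. For every $\sigma\in\mathbb Z_q^m$, the instance $x$ contains:

- for each $j\le t$, a bit saying whether some mask cell $(c,o)$ of type $j$ has $o+\langle c,\sigma\rangle\neq0$;
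- for each $i\le K$ and $b\in\Sigma$, a bit saying whether the $i$th data cell $(c,o)$ has $o+\langle c,\sigma\rangle\in I_b$.

Thus $n=(t+K|\Sigma|)q^m$. The placement selects the bits with $\sigma=s(j)$ in the first case and $\sigma=s(i)$ in the second. Under this placement, $u=0$ if and only if $v=0$. All $K$ mask cells of one type are handled by a single visible bit, which is why the guard costs only $t$ terms.

*The writing procedure.* Set $y=1$ with probability $\theta$, and draw $z\sim A_y$. For each $i$, apply Lemma 3 to generate data cell $i$ and mask cells $(i,1),\ldots,(i,t)$, with coefficient 1 on these cells and 0 on all others. If the reading is $r$, add $(2d+1)z_i-r$ to the offset of the data cell. Afterwards,

$$w_i+\sum_jv_{ij}+e_i=(2d+1)z_i. \tag{2}$$

The vectors and the mask offsets are uniform and independent of $y$, $z$ and the $e_i$, and (2) determines the data offsets. So, given $y$, the cells have density

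$$F_y(v,w)=\mathbf E_{z\sim A_y}\prod_{i=1}^K q\,\chi\Big((2d+1)z_i-w_i-\sum_jv_{ij}\Big).$$

*The cancelling procedure: mask cells.* Draw independent uniform nonzero coefficients $\beta_{ij}$, and apply Lemma 3 to generate all the mask cells, with reading $r$. Add $((q-1)/2-r)/\beta_{11}$ to the offset of cell $(1,1)$. The mask cells now have density

$$\pi(v)=q\Pr_{\beta,e}\big[\beta\cdot v=(q-1)/2-e\big].$$

The residue $(q-1)/2-e$ is never zero, so $\pi(0)=0$. If $v\ne0$, then $\beta\cdot v$ vanishes with probability at most $1/(q-1)$, and by scaling $\beta$ we see that its nonzero values are equally likely. Hence $\pi(v)\ge q(q-2)/(q-1)^2\ge1/2$.

*The cancelling procedure: data cells and label.* Define

$$J(v,w)=\frac{F_1(v,w)-F_0(v,w)}{\pi(v)}\quad\text{for }v\ne0,\qquad J(0,w)=0 .$$

This function does not depend on the secret. With $\omega=\exp(2\pi\sqrt{-1}/q)$ a primitive $q$th root of unity, write

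$$J(v,w)=\sum_\alpha\hat J(\alpha)\,\omega^{\alpha\cdot(v,w)}.$$

Taking expectations over uniform $(v,w)$, we have $|\hat J(\alpha)|\le\mathbf E|J|\le2\,\mathbf E[F_0+F_1]=4$.

Let $\mathcal A$ be the set of $\alpha$ with at least $t$ nonzero coefficients on data cells. We claim that $\hat J$ vanishes outside $\mathcal A$. To see this, take $\alpha\notin\mathcal A$, fix $v$, and average $F_y$ over the $w_i$ whose coefficient is zero. The corresponding factors of the product become 1. What remains is the expectation of a function of fewer than $t$ coordinates of $z$, and this is the same under $A_0$ and $A_1$. The claim follows.

Now draw $\alpha$ uniformly from $\mathcal A$, and apply Lemma 3 to generate the data cells, with reading $r$. Since $\chi$ is symmetric and $q>6d$, the number $\hat\chi=\mathbf E[\omega^e]$ is real and at least $1/2$. Put

$$Y=\frac{|\mathcal A|}{\hat\chi}\,\mathrm{Re}\big(\hat J(\alpha)\,\omega^r\big),\qquad M=8q^m .$$

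Then $|Y|\le M$. The cells have density $\pi(v)$ and are independent of $\alpha$, so

$$\mathbf E[Y\mid\text{cells}]=J(v,w).$$

Set $y=1$ with probability $\theta-\theta(1-\theta)Y/M$, a number in $[0,1]$.

*The mixture.* Run the writing procedure with probability $1/(M+1)$, and the cancelling procedure otherwise. The cells then have density

$$\frac{\theta F_1+(1-\theta)F_0+M\pi}{M+1}. \tag{3}$$

The part of this density that carries the label 1 is

$$\frac{\theta F_1+\theta M\pi-\theta(1-\theta)\pi J}{M+1}. \tag{4}$$

When $v\neq0$ we have $\pi J=F_1-F_0$, and (4) is exactly $\theta$ times (3). Since $x$ is a function of the cells, $\Pr[y=1\mid x]=\theta$ whenever $u\ne0$.

The event $v=0$ occurs only in the writing procedure, where it is independent of $(y,z)$. Its probability is $\kappa=q^{-Kt}/(M+1)\ge q^{-2m}/9$. On this event, (2) gives $w_i\in I_{z_i}$ for every $i$, so the placed variables encode $z$. Thus $y=g(z)$ except with probability at most $\delta$. Correcting these labels proves property 2.

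*Uniform samples.* In this case all readings are uniform. The writing procedure outputs uniform cells that are independent of $y$. In the cancelling procedure, $\mathbf E[Y\mid\text{cells}]=0$. This proves property 1.

Finally, the tables of $F_y$, $\pi$ and $\hat J$ have at most $q^m$ entries. They can be computed, and the random choices made, to the stated precision in time $q^{O(m)}$. □

### 5.3. Application: hardness from LWE

**COROLLARY 3**

1. *If one algorithm learns $k$-term DNF with one hidden variable, for all $k$, in time $(n/\epsilon)^{o(k/\log k)}$, then LWE can be solved in time $2^{o(d)}$.*
2. *If 2-decision lists with one hidden variable can be learned in time polynomial in $n$ and $1/\epsilon$, then LWE can be solved in time $2^{O(d^{3/4}\log d)}$.*

**Proof:** For the first part, use Lemma 1 with $t=\lfloor(d/8)^{1/5}\rfloor$. The target has $k=2t$ terms, and $K(t+1)\le8t^4\le m$. For the second part, use Lemma 2 with $t=\lfloor(d/16)^{1/4}\rfloor$ and $\ell=d$, so that $K(t+1)\le16t^3\le m$. In both cases $\delta\le2^{-d}$, and the witness can be tabulated in time $q^{O(m)}$.

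Apply Theorem 2 and put $\epsilon=\theta\kappa/2$. Then $n/\epsilon=q^{O(m)}=2^{O((d/t)\log d)}$. Let $T$ bound the learner's time. In the first part $\log d=O(\log k)$, so $T=2^{o(d)}$. In the second part $T=2^{O(d^{3/4}\log d)}$.

Run the learner on generated examples, cutting off any computation that exceeds its time bound. Using $O(1/\epsilon^2)$ further examples, estimate the error of its hypothesis to within $\epsilon/4$, with failure probability at most $1/20$. Declare "LWE" if the estimate is below $\theta-\epsilon/2$.

For uniform samples, every hypothesis has error at least $\theta-2^{-d}$, so we declare "LWE" with probability at most $1/20$. For LWE samples, the training set is within total variation distance $2T2^{-d}=o(1)$ of a legitimate one with Bayes error $\theta-2\epsilon$. With probability at least $2/3-o(1)$, the hypothesis then has error at most $\theta-\epsilon+2^{1-d}$. Since $2^{-d}=o(\epsilon)$, the advantage is at least $2/3-1/10-o(1)>1/2$. The total time is $Tq^{O(m)}$. □

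## 6. Mixtures of conjunctions

A *mixture of conjunctions* labels each instance by a conjunction drawn independently from a fixed distribution, as in the switching models of Blum and Chalasani (1992). A mixture of $k$ conjunctions is a $k$-term DNF formula with hidden selector variables, so it is learnable in time $(n/\epsilon)^{O(k)}$. Feldman and Kothari (2014) relate the learning of such functions to the learning of disjoint DNF, a class that contains the parities of $\log k$ bits. Our construction shows that here too the exponent is linear in $k$ for statistical queries, and nearly linear if LWE is exponentially hard.

**COROLLARY 4** *Corollary 1 (with $\theta=1/2$) and the first part of Corollary 3 hold for mixtures of $k+2$ conjunctions, with the accuracy required of the learner divided by $2k$.*

**Proof:** Take $\theta=1/2$. In both constructions, an instance with $u=0$ satisfies at most one term $T_i$, by Lemma 1. So on the support of the distribution,

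$$p_f=\frac12\sum_{j=1}^r\bar u_1\cdots\bar u_{j-1}u_j+\sum_{i=1}^t\bar u_1\cdots\bar u_rT_i ,\qquad r+t\le k.$$

Keep each label with probability $\eta=1/(2k)$, and otherwise replace it by a fair coin. The conditional probability of the label 1 becomes $(1-\eta)/2+\eta p_f$. This is a nonnegative combination of the empty conjunction and at most $k$ others, with total weight at most 1. Put the remaining weight on an unsatisfiable conjunction to obtain a mixture.

The replacement multiplies the excess error of every hypothesis by exactly $\eta$. Examples and statistical queries for the new distribution can be simulated from those for the old one, with the same tolerance. Hence a learner for mixtures with accuracy $\eta\epsilon$ achieves accuracy $\epsilon$ on the distributions used in Sections 4 and 5. □

## 7. Open problems

The algorithm of Kearns, Schapire and Sellie examines about $n^k$ conjunctions, while Corollary 1 has exponent about $k/2$, because half of our terms are spent on the guard. We do not know the right constant. Nor do we know whether the factor $\log k$ in Corollary 3 can be removed under a standard assumption.

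Corollary 1 uses accuracy $k^{-O(k)}$. It leaves open whether the exponent must still be linear in $k$ when $\epsilon$ is a constant independent of $k$.

Finally, our results give no new bound for $k$-term DNF with all variables visible. The remark after Corollary 1 shows that matching the marginals of the uniform distribution cannot give more than a logarithmic exponent there. Does hiding one variable really raise the exponent from logarithmic to linear?

## Notes

1. Let $r_1,\ldots,r_t$ be hidden and uniform subject to having even parity, and let $h$ be a further independent hidden bit. The $2t$-term formula $h\wedge\bigvee_i(x_i\ne r_i)$ induces the probability $\Pr[h=1]\cdot(1-2^{1-t}\mathbf 1[x_1+\cdots+x_t\text{ is even}])$. For a suitable value of $\Pr[h=1]$, this is a noisy parity.
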